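# A Bound for LP-type Problems in Terms of the Number of Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that solves a basis-regular LP-type problem of combinatorial dimension $d\ge2$ with an expected number of

$$e^{O(\sqrt{\ln d\,\ln N})}$$

pivot steps, where $N$ is the number of bases reachable from a given initial basis of size $d$. Thus $d^{O(\sqrt K)}$ steps suffice if there are $d^K$ such bases. The algorithm need not know $N$. It stores the bases it has met and may resume from any of them. Without basis regularity we obtain $d^{O(\sqrt{\ln N})}$ steps.

A parallel variant, for basis-regular problems whose values can be compared, trades rounds against work. It also shows that a simple polytope with $n$ facets and at most $n^K$ vertices, $K\ge2$, has diameter $n^{O(\ln K)}$.

Finally, we treat a wider framework with bases of size $d$, in which a step may exchange many constraints and every subproblem may have up to $r$ locally optimal values. Given $r$, a local optimum can be found in $e^{O(\sqrt{\ln d\,\ln N\,\ln 2r})}$ expected steps. In this framework the bound is optimal, up to the constant in the exponent, when $r\ge d^3$ and $\ln d\,\ln r\le\ln N\le\sqrt d$.

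KEYWORDS: combinatorial optimization, LP-type problems, simplex algorithm, hidden dimension, diameter of polytopes, randomized algorithms.

## 1 Introduction

Pivoting is a classical method of linear optimization, and it works well beyond linear programming. The LP-type problems of Sharir and Welzl [ShW] capture what it needs: $n$ constraints, optima determined by bases of at most $d$ constraints, and a way to improve a basis by a violated constraint. Matoušek, Sharir and Welzl [MSW] solved basis-regular problems of this kind with $n^{O(1)}e^{O(\sqrt{d\ln n})}$ expected pivot steps, and Kalai [Kal] found a simplex algorithm with a similar bound. Hansen and Zwick [HaZ] lowered the exponent to $O(\sqrt{d\ln(n/d)})$ for $n\ge2d$; see also [Zwi]. Linear programming itself has recently been given a strongly polynomial algorithm by other means (a result of OpenAI; see [LTF]). In the abstract setting, however, superpolynomially many operations are necessary [BDM].

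Up to a constant factor, the exponent of [HaZ] is the square root of $\ln\binom nd$. It thus counts all the sets that *could* be bases, while a given instance may have far fewer. Is it enough to count the bases that exist? The known analyses do not say, because they measure progress by individual constraints. The *hidden dimension* of [MSW], for example, equals $d$ as soon as the remaining bases have no common element, however few they are.

We show that the answer is yes, at the price of a factor $\sqrt{\ln d}$ in the exponent. If $N$ bases can be reached from the initial basis of a basis-regular problem, then an expected number of

$$e^{O(\sqrt{\ln d\,\ln N})} \tag{1.1}$$

pivot steps suffices. For every $\varepsilon>0$ this is at most $d^{O(1/\varepsilon)}N^\varepsilon$. As an example, if every basis better than the initial one differs from it in at most $k$ constraints, the bound is $n^{O(\sqrt k)}$, whatever the hidden dimension. The exponent in (1.1) is of smaller order than that of [HaZ] whenever $\ln N=o(\ln\binom nd/\ln d)$. It does not improve the sequential worst case in terms of $n$ and $d$ alone.

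The method does give a new worst-case bound for parallel computation. Suppose the problem is basis-regular, $n$ is polynomial in $d$, and values can be compared. Then for $0<\varepsilon\le1/2$ it can be solved in $e^{O(d^{\varepsilon}\ln^2d)}$ rounds of simultaneous pivot steps, with $e^{O(d^{1-\varepsilon}\ln^2d)}$ steps in all.

Little seems to be known about bounds in terms of $N$. Gärtner and Kaibel [GäK] proved that the random edge rule takes $O(N/\sqrt\delta)$ expected steps on a simple $\delta$-polytope with $N$ vertices. The method of Aldous [Ald] needs about $\sqrt N$ steps, provided that bases can be drawn uniformly at random. Parallel algorithms such as [AlM] address the dependence on $n$ in small dimension. Kalai and Kleitman [KaK] bounded the diameter of a $\delta$-polytope with $n$ facets by $n^{\log_2\delta+2}$; see [LGY] for refinements. Such a polytope has at most $n^\delta$ vertices. For simple polytopes our bound $n^{O(\ln K)}$ therefore contains theirs up to the constant in the exponent, and it is stronger when $K=\delta^{o(1)}$.

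The outline of our algorithm comes from [Kal], [Gär] and [HaZ]: collect many bases first, and only then choose a subproblem at random. That a random subproblem overtakes about half of its competitors is the central observation of [Kal] and [MSW], and our parallel recursion follows [KaK]. We add three things. We delete a whole random set of constraints at once. We use a version of the hidden dimension that depends on the density of this set. And we vary the density so that each random choice destroys almost all the remaining bases.

Section 2 introduces this hidden dimension. Section 3 describes the algorithm and reduces its analysis to a recurrence, which is treated in Section 4. The parallel variant follows in Section 5. Section 6 isolates the properties we have used and proves a matching lower bound for the resulting framework, in a range of parameters.

## 2 Notation and Basics

We recall the definitions of [MSW]. Let $H$ be a set of $n$ *constraints*, and let $w$ map the subsets of $H$ to a linearly ordered set with least element $-\infty$. A constraint $h$ is *violated by* $G$ if $w(G)<w(G\cup\{h\})$. The pair $(H,w)$ is an *LP-type problem* if the following hold for all $F\subseteq G\subseteq H$.

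- *Monotonicity:* $w(F)\le w(G)$.
- *Locality:* if $-\infty<w(F)=w(G)$, then every constraint violated by $G$ is violated by $F$.

A *basis* is a set of value above $-\infty$ all of whose proper subsets have smaller value. A *basis of $G$* is a basis $B\subseteq G$ with $w(B)=w(G)$, and the task is to find a basis of $H$. The *combinatorial dimension* $d$ is the largest size of a basis. The problem is *basis-regular* if, for every basis $B$ of size $d$ and every $h$, all bases of $B\cup\{h\}$ have size $d$. Unless we say otherwise, the problem is basis-regular, $d\ge2$, and an initial basis $B_0$ of size $d$ is given.

A *pivot step* passes from a basis $B$ to a basis of $B\cup\{h\}$, where $h$ is violated by $B$. From now on, "basis" means a basis reachable from $B_0$ by pivot steps. We write $N$ for the number of bases, assume $N\ge2$, and write $N(G)$ for the number of bases contained in $G$.

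For a basis $B\subseteq G$, the *improvement step* `improve`$(B,G)$ looks for a constraint in $G$ violated by $B$ and pivots on it. If there is none, it reports that $B$ is *final in $G$*. This takes at most $n$ violation tests and one basis computation. Let $W(G)$ be the set of values of the bases that are final in $G$.

**Lemma 1**
(i) *Every basis has $d$ elements.*
(ii) *Unless $B$ is final in $G$,* `improve`$(B,G)$ *is a basis in $G$ of larger value.*
(iii) *A basis that is final in $G$ is a basis of $G$. In particular, $|W(G)|\le1$.*

*Proof.* Part (i) is basis regularity, and (ii) is immediate. For (iii), add the elements of $G$ to the basis one by one. By locality, the value never changes. □

In the analysis of the sequential algorithm we use (iii) only in the weak form

$$|W(G)|\le r\quad\text{for all } G\subseteq H, \tag{2.1}$$

where $r$ is a given positive integer. The reader may take $r=1$ until Section 6.

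Lemma 1 also describes the simplex method on a simple $\delta$-polytope with $n$ facets. Let $H$ be the set of facets, and represent a vertex by the $d=n-\delta$ facets that do *not* contain it. The vertices contained in $G$ are then those of a face, and `improve` follows an improving edge of that face. A vertex is final in $G$ exactly if it is optimal in the face.

Let $\mathcal C$ be a nonempty family of bases in $G$, and let $0<p<1$. Form $R\subseteq G$ by including every element independently with probability $p$. We say that $R$ *covers* $\mathcal C$ if it contains at least one member of $\mathcal C$. The probability of this event, which does not depend on $G$, is denoted by $\mu_p(\mathcal C)$. The *hidden dimension of $\mathcal C$ at density $p$* is the number $\dim_p\mathcal C$ defined by

$$\mu_p(\mathcal C)=p^{\,d-\dim_p\mathcal C}.$$

It lies between $0$ and $d$, and it does not decrease when $\mathcal C$ grows. As $p\to1$ it tends to $d-|\bigcap\mathcal C|$. Applied to all bases in $G$ at or above a given value, this limit is the hidden dimension of [MSW].

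**Lemma 2**
(i) *If $p'\le p$ and $\mu_{p'}(\mathcal C)\ge (p')^c$, then $\mu_p(\mathcal C)\ge p^c$. Hence $\dim_p\mathcal C$ is nondecreasing in $p$.*
(ii) *If $\mathcal C$ consists of $q\le1/p$ sets of the same size $s$, then $\mu_p(\mathcal C)\ge qp^s/2$.*

*Proof.* For a nonempty increasing event depending on finitely many coordinates, $\ln\mu_p/\ln p$ is nonincreasing in $p$ [Gri, Theorem 2.38]. This is (i). For (ii), inclusion–exclusion gives $\mu_p(\mathcal C)\ge qp^s-\binom q2p^{s+1}$. □

We write `sample`$(\mathcal C,G,p)$ for the random set $R$ *conditioned on covering $\mathcal C$*. It can be generated without consulting $w$, as in [KaL]. Choose $C\in\mathcal C$ with probability proportional to $p^{|C|}$, and add each element of $G-C$ with probability $p$. If the resulting set contains $t$ members of $\mathcal C$, accept it with probability $1/t$, and otherwise try again. The expected number of attempts is at most $|\mathcal C|$.

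## 3 The Algorithm

Suppose we have collected a family $\mathcal C$ with $\mu_p(\mathcal C)\ge Sp^d$, for a large number $S$. A fixed basis, whether we have seen it or not, then lies in `sample`$(\mathcal C,G,p)$ with probability at most $1/S$. So the sample is a much smaller problem. Once it is solved, we have typically passed the optima of half of the sets covering $\mathcal C$. Bases found afterwards must lie in other sets, and therefore $\mu_p$ grows. When it has grown by a factor $\beta$, we spend the gain on moving $p$ towards $1$ and continue.

To make this precise, fix an integer $S\ge16$ and a number $\beta$ with $1<\beta\le S$ and $2\beta$ integral. For $i\ge0$ put

$$\gamma=\frac{\ln(\beta S)}{\ln S},\qquad k_i=\frac{\gamma^i}2,\qquad p_i=(\beta S)^{-1/k_i}.$$

A family $\mathcal C$ is *$i$-wide* if $\dim_{p_i}\mathcal C\ge k_i$, that is, if $\mu_{p_i}(\mathcal C)\ge\beta Sp_i^d$. Let $I$ and $J$ be the least integers with $k_I>d$ and $S^{J/2}>N$. No family is $I$-wide. Since $x/2\le\ln(1+x)\le x$ on $[0,1]$, we have

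$$\frac{\ln(2d)\ln S}{\ln\beta}\le I\le1+\frac{2\ln(2d)\ln S}{\ln\beta},\qquad J\le1+\frac{2\ln N}{\ln S}. \tag{3.1}$$

**Lemma 3**
(i) *Any $2\beta S$ distinct bases form a $0$-wide family.*
(ii) *If $\mathcal C$ is $(i-1)$-wide, then $\mu_{p_i}(\mathcal C)\ge Sp_i^d$.*
(iii) *If $\mu_p(\mathcal C)\ge Sp^d$, then $R=$* `sample`$(\mathcal C,G,p)$ *satisfies $N(R)\le N(G)/\sqrt S$ with probability at least $3/4$.*

*Proof.* Part (i) follows from Lemma 2(ii), because $2\beta S\le(\beta S)^2=1/p_0$. For (ii), Lemma 2(i) gives $\dim_{p_i}\mathcal C\ge k_{i-1}$, and $p_i^{-k_{i-1}}=S$. In (iii), each basis lies in $R$ with probability at most $p^d/\mu_p(\mathcal C)\le1/S$. Now apply Markov's inequality and $\sqrt S\ge4$. □

In this section and the next we take

$$\beta=2r,\qquad M=64r\beta.$$

The auxiliary procedure `walk`$(G,B,q)$ starts at $B$ and applies `improve`$(\cdot,G)$ until it has seen $q$ bases or a final one. It returns the bases seen. The main procedure is as follows.

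```
function procedure EXPLORE(G, B, i, j);      /* B ⊆ G: a basis;
    if j = 0 then return {B};                /* returns a family of bases in G.
    if i = 0 then return walk(G, B, 2βS);
    𝒜 := {B};
    repeat M times
        𝒞 := EXPLORE(G, B, i − 1, j);        /* first call
        R := sample(𝒞, G, p_i);
        choose C ∈ 𝒞 with C ⊆ R;
        ℰ := EXPLORE(R, C, i, j − 1);        /* second call
        𝒜 := 𝒜 ∪ 𝒞 ∪ ℰ;
        if some F ∈ ℰ is final in R then
            if F is final in G then return 𝒜
            else B := improve(F, G);
    return 𝒜;
```

A call on $(G,B)$ returns a family that contains $B$ and consists of bases in $G$ of value at least $w(B)$. We analyze the loop for an arbitrary density $p$, and we allow its two calls to be any randomized subroutines with this property. We say that a subroutine *achieves $\alpha$ on $G$* if, for every starting basis in $G$, with probability at least $1/2$ its output contains a basis final in $G$ or has $\mu_p\ge\alpha$.

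**Lemma 4** *Suppose that the first subroutine achieves $\alpha>0$ on $G$. Suppose also that for every family $\mathcal C$ in $G$ with $\mu_p(\mathcal C)\ge\alpha$, the sample $R$ is, with probability at least $3/4$, a set on which the second subroutine achieves $\beta\alpha$. Then the loop achieves $\beta\alpha$ on $G$.*

*Proof.* Consider a pass through the loop that starts with the basis $B$ and obtains $\mathcal C$. For a set $X\subseteq G$ covering $\mathcal C$, let $\tau(X)$ be the least element of $W(X)$ that is at least $w(B)$. It exists, because improvement steps in $X$ lead from a member of $\mathcal C$ to a final basis. Let $\tau^*$ be a median of $\tau(R)$ given $\mathcal C$, so that the events $\tau(R)\le\tau^*$ and $\tau(R)\ge\tau^*$ both have probability at least $1/2$. Call the pass *good* if one of the following holds.

(a) The family $\mathcal C\cup\mathcal E$ contains a basis final in $G$ or has $\mu_p\ge\beta\alpha$.

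(b) We have $\mu_p(\mathcal C)\ge\alpha$ and $\tau(R)\ge\tau^*$, and $\mathcal E$ contains a basis final in $R$.

Whatever happened earlier, a pass is good with probability at least $1/16$. Indeed, with probability at least $1/2$ the first call yields (a) or $\mu_p(\mathcal C)\ge\alpha$. In the latter case, with probability at least $1/4$ we have $\tau(R)\ge\tau^*$ and the second subroutine achieves $\beta\alpha$ on $R$. That subroutine then yields (a) or (b) with probability at least $1/2$.

Suppose the loop fails, so that its output $\mathcal A$ has no basis final in $G$ and $\mu_p(\mathcal A)<\beta\alpha$. Then all $M$ passes are executed and every good pass is of type (b). Consider the pairs $(X,v)$ where $X\subseteq G$ covers $\mathcal A$ and $v\in W(X)$. Give such a pair the weight $p^{|X|}(1-p)^{|G-X|}$. By (2.1), the total weight is less than $r\beta\alpha$.

Assign to a good pass all pairs $(X,\tau(X))$ where $X$ covers $\mathcal C$ and $\tau(X)\le\tau^*$. Their weight is at least $\mu_p(\mathcal C)/2\ge\alpha/2$. The basis $F$ of this pass has $w(F)\in W(R)$ and $w(F)\ge w(B)$, so $w(F)\ge\tau(R)\ge\tau^*$. Hence the value in each assigned pair is at least the old $w(B)$ and strictly below the new $w(B)$. As $w(B)$ never decreases, no pair is assigned twice. So there are fewer than $2r\beta$ good passes.

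If passes that are not executed are counted as good, the number of good passes dominates a binomial variable with mean $M/16=4r\beta$. By Chebyshev's inequality, it falls below $2r\beta$ with probability at most $1/(r\beta)\le1/2$. □

**Lemma 5** *If $N(G)<S^{j/2}$, then with probability at least $1/2$ the output of* `EXPLORE`$(G,B,i,j)$ *is $i$-wide or contains a basis final in $G$.*

*Proof.* We use induction on $i+j$. For $j=0$ there is nothing to prove, since $N(G)\ge1$. For $i=0$ use Lemma 3(i). Otherwise apply Lemma 4 with $p=p_i$ and $\alpha=Sp_i^d$. Its two hypotheses follow from the induction hypothesis together with Lemma 3(ii) and (iii). □

In particular, `EXPLORE`$(H,B_0,I,J)$ finds a basis final in $H$ with probability at least $1/2$. Let $f(i,j)$ bound both the number of improvement steps in a call and the size of its output. We may take $f(i,0)=f(0,j)=2\beta S$ and

$$f(i,j)=M\bigl(f(i-1,j)+2f(i,j-1)+1\bigr), \tag{3.2}$$

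where the factor $2$ pays for testing the members of $\mathcal E$. The next section chooses $S$ and removes the need to know $N$. For $r=1$ the outcome is our main result.

**Theorem 6** *Let a basis-regular LP-type problem with $n$ constraints and combinatorial dimension $d\ge2$ be given, with an initial basis of size $d$ from which $N$ bases are reachable. A randomized algorithm that does not know $N$ finds a basis of $H$ with an expected number of*

$$e^{O(\sqrt{\ln d\,\ln N})}$$

*basis computations, and an expected number of $n\,e^{O(\sqrt{\ln d\,\ln N})}$ violation tests.* □

## 4 Solving the Recurrence

Put $u=\ln2r$. We prove the following bound, from which Theorem 6 follows by Lemma 1(iii).

**Lemma 7** *Under (2.1), a basis final in $H$ can be found with an expected number of $e^{O(\sqrt{u\ln d\,\ln N})}$ improvement steps, without knowledge of $N$.*

**Choice of $S$.** Suppose first that $N$ is known. If $\ln N<u\ln d$, we simply walk from $B_0$ for at most $N$ steps, and $N\le e^{\sqrt{u\ln d\ln N}}$. Otherwise put

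$$S=\Bigl\lceil\exp\bigl(4\sqrt{u\ln N/\ln d}\,\bigr)\Bigr\rceil .$$

Then $S\ge(2r)^4\ge\max\{16,\beta\}$. From (3.2) we get $f(i,j)\le2\beta S(4M)^{i+j}$, and $\ln(4M)\le9u$. By (3.1),

$$\ln f(I,J)=O\Bigl(\ln S\,\ln d+\frac{u\ln N}{\ln S}\Bigr)=O\bigl(\sqrt{u\ln d\,\ln N}\bigr).$$

Searching the output for a final basis at most doubles the cost.

**Unknown $N$.** Everything above remains valid with an upper bound $N'$ in place of $N$. For any guess $N'\ge2$, correct or not, a trial takes at most $T(N')=e^{c_0\sqrt{u\ln d\ln N'}}$ steps, where $c_0$ is an absolute constant. In stage $t=1,2,\ldots$ we make $t$ independent trials with the largest $N'$ such that $T(N')\le2^t$, if there is one. Let $t_0=\lceil\log_2T(N)\rceil$. A stage $t\ge t_0$ fails with probability at most $2^{-t}$, so the expected total cost is $O(t_02^{t_0})$. This proves Lemma 7. □

Sampling and bookkeeping in stage $t$ take $n\,2^{O(t)}$ expected operations, given biased coins. So they too obey the bound stated for violation tests in Theorem 6.

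**Problems without basis regularity.** In [MSW] regularity is enforced by filling up bases with arbitrary constraints. We cannot do this, as it may increase $N$ enormously. But neither Lemma 2 nor Lemma 4 uses Lemma 1(i), and they lead to a slightly weaker bound.

**Theorem 8** *Any LP-type problem of combinatorial dimension $d\ge2$, with an initial basis from which $N$ bases are reachable, can be solved with an expected number of $d^{O(\sqrt{\ln N})}$ improvement steps.*

*Proof.* Let $r=1$, $\beta=2$, $\ell=1+\lceil\sqrt{\ln N}\rceil$ and $S=4^\ell$, and define $J$ as before. For $k>0$ and real $c$ we construct a subroutine $Q(k,c)$. At density $p=S^{-2/k}$, it achieves $p^c$ on every set $G$ all of whose bases have at most $c+k$ elements.

For $k\le1/2$ use `walk`$(G,B,2S^2)$, and suppose it meets no final basis. If it meets a basis of size at most $c$, then $\mu_p\ge p^c$. Otherwise its $2S^2\le1/p$ bases have the same size, and Lemma 2(ii) gives $\mu_p\ge S^2p^{c+k}=p^c$.

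For $k>1/2$, call a basis *large* if it has more than $c+3k/4$ elements. Put $c_i=c+(1-i/\ell)k/4$ for $0\le i\le\ell$, so that $p^{c_i}=2p^{c_{i-1}}$. We build $Q_{i,j}$, which achieves $p^{c_i}$ on those of the above sets $G$ that contain fewer than $S^{j/2}$ large bases.

If $i=0$ or $j=0$, all bases in such a set have at most $c_i+3k/4$ elements. By Lemma 2(i) we may take $Q_{i,j}=Q(3k/4,c_i)$. Otherwise $Q_{i,j}$ is the loop with subroutines $Q_{i-1,j}$ and $Q_{i,j-1}$. If $\mu_p(\mathcal C)\ge p^{c_{i-1}}$, a large basis lies in the sample with probability at most

$$p^{\,c+3k/4-c_{i-1}}\le p^{k/2}=1/S.$$

By Markov's inequality, Lemma 4 applies. We set $Q(k,c)=Q_{\ell,J}$.

Since $\mu_p\ge p^{-1}$ is impossible, $Q(d+1,-1)$ solves the problem with probability at least $1/2$. The construction passes through $O(\ln d)$ values of $k$, and each multiplies the cost by at most $(4M)^{\ell+J}=e^{O(\sqrt{\ln N})}$. An unknown $N$ is handled as above. □

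## 5 Parallel Rounds and Short Paths

We return to basis-regular problems, now with $r=1$, and we assume that the values of two bases can be compared. A *round* is a batch of improvement steps applied to bases known before the round. Sampling and comparisons take place between rounds and are not counted.

Instead of trying samples one after another, we try many at once and keep the best. Take $\beta=3/2$ and $P=6(I+1)$. The procedure `PAR` is `EXPLORE` with its loop replaced by the following steps.

1. Compute $\mathcal C=$ `PAR`$(G,B,i-1,j)$.
2. For $t=1,\ldots,P$, independently and in parallel, draw $R_t=$ `sample`$(\mathcal C,G,p_i)$ and compute $\mathcal E_t=$ `PAR`$(R_t,C_t,i,j-1)$, where $C_t\in\mathcal C$ is contained in $R_t$.
3. Among all bases that belong to some $\mathcal E_t$ and are final in $R_t$, let $F$ have the largest value. If $F$ exists and is not final in $G$, compute $\mathcal C'=$ `PAR`$(G,$ `improve`$(F,G),i-1,j)$.
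4. Return the union of all these families.

We claim that Lemma 5 holds for `PAR` when $i\le I$, with failure probability at most $\varepsilon_i=(2^i-1)2^{-I-1}<1/2$. The cases $i=0$ and $j=0$ are as before.

For the inductive step, suppose $\mathcal C$ is $(i-1)$-wide. Call a sample $R$ *light* if $N(R)\le N(G)/\sqrt S$. Let $\tau^*$ be the least value such that, with probability at least $1/2$, $R$ is light and $w(R)\le\tau^*$. By Lemma 3 this value exists, and with probability at least $1/4$, $R$ is light and $w(R)\ge\tau^*$. So, except with probability $(7/8)^P\le2^{-I-1}$, some $R_t$ is of the latter kind and its call succeeds. Then either $\mathcal E_t$ is $i$-wide, and we are done, or $w(F)\ge\tau^*$.

If $F$ is final in $G$, we are done again. Otherwise all members of $\mathcal C'$ have value above $\tau^*$, so no set of value at most $\tau^*$ covers $\mathcal C'$. If $\mathcal C'$ is $(i-1)$-wide, it follows that

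$$\mu_{p_i}(\mathcal C\cup\mathcal C')\ge\tfrac12\mu_{p_i}(\mathcal C)+\mu_{p_i}(\mathcal C')\ge\tfrac32Sp_i^d,$$

and the output is $i$-wide. The call also succeeds if $\mathcal C$ or $\mathcal C'$ contains a basis final in $G$. Its failure probability is thus at most $2\varepsilon_{i-1}+2^{-I-1}=\varepsilon_i$, as claimed.

Let $g(i,j)$ be the largest number of rounds in a call, and let $f(i,j)$ be the largest number of steps or output size. Both are at most $3S$ when $i=0$ or $j=0$. Otherwise

$$g(i,j)\le2g(i-1,j)+g(i,j-1)+2,\qquad f(i,j)\le2f(i-1,j)+2Pf(i,j-1)+1.$$

By induction,

$$g(i,j)+1\le4S\,2^i\binom{i+j}i,\qquad f(i,j)+1\le4S\,2^i\binom{i+j}i(2P)^j .$$

Now let $S=2^s$ with $s\ge4$, and use an upper bound $d^K$, $K\ge2$, in place of $N$. By (3.1) we have $I=\Theta(s\ln d)$, $J\le1+O(K\ln d/s)$ and $J\le KI$. Hence $\binom{I+J}I\le(e(K+1))^I$, and we obtain:

**Theorem 9** *In the setting of Theorem 6, suppose that values of bases can be compared and that a number $K\ge2$ with $N\le d^K$ is given. For every integer $s\ge4$, a basis of $H$ can be found with probability at least $1/2$ in $d^{O(s\ln K)}$ rounds, with a total of*

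$$d^{O(s\ln K)}\,(s\ln d)^{O(K\ln d/s)}$$

*improvement steps.* □

If $n$ is polynomial in $d$, then $N\le n^d$ allows $K=O(d)$. The choice $s\approx d^\varepsilon$ gives the bounds stated in the introduction.

A basis found in round $\rho$ is at most $\rho$ pivot steps away from $B_0$. So the case $s=4$ shows that short pivot sequences exist. The parameter $d$ entered the estimates only through the condition $k_I>d$, and may be replaced there by $n$. For polytopes this yields:

**Corollary 10** *Let a simple polytope have $n$ facets and at most $n^K$ vertices, where $K\ge2$. For every linear objective function, every vertex is joined to an optimal vertex by a monotone path of length $n^{O(\ln K)}$. In particular, the diameter is $n^{O(\ln K)}$.* □

Thus, for large $t$, a simple polytope with $n$ facets and diameter $n^t$ has at least $n^{2^{\Omega(t)}}$ vertices.

## 6 An Abstract Framework

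The proof of Lemma 7 never used that a step exchanges a single constraint, or that final bases are optimal. It therefore applies in the following setting.

An *improvement system of dimension $d$* consists of a finite set $H$, a family of $d$-element subsets called bases, a value for each basis in a linearly ordered set, an initial basis $B_0$, and an operation `improve`. For a basis $B\subseteq G$, this operation either returns a basis in $G$ of larger value or declares $B$ final in $G$, and the answer depends only on $B$ and $G$. An algorithm may apply it to $B_0$ and to bases returned earlier. The system is *$r$-local* if (2.1) holds. For $r=1$ this is close to the abstract optimization problems of [Gär] and to the connected layer families of [EHRR].

**Theorem 11** *In an $r$-local improvement system of dimension $d\ge2$ with $N$ bases, where $r$ is given, a basis final in $H$ can be found with an expected number of $e^{O(\sqrt{\ln d\,\ln N\,\ln2r})}$ improvement steps.* □

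One might suspect that the factor $\ln d$ is an artifact of our sequence of densities. In this framework it is not.

**Theorem 12** *There is a constant $c>0$ with the following property. Let $d$ be sufficiently large, let $r\ge d^3$ be an integer, and let $\ln d\,\ln r\le\ln N\le\sqrt d$. Then there is an $r$-local improvement system of dimension $d$, with $d^2$ constraints and at most $N$ bases, in which every sequence of improvement steps from $B_0$ to a basis final in $H$ has length at least*

$$e^{c\sqrt{\ln d\,\ln N\,\ln r}}.$$

The bases will be the states of a counter. Each digit is represented by any one of many random sets, much as in Talagrand's random monotone functions [Tal]. The more significant digits use larger sets. So if a subproblem has a fair chance of representing some digit, it can represent all the less significant ones.

**Construction.** Let $|H|=n=d^2$, and put

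$$m=\Bigl\lfloor\sqrt{\frac{\ln N}{\ln d\,\ln r}}\Bigr\rfloor,\qquad D=\Bigl\lfloor\frac{m\ln d}{15}\Bigr\rfloor,\qquad b=\Bigl\lfloor\frac r{66n}\Bigr\rfloor,\qquad A=r^{2m}.$$

For large $d$ we have $1\le m\le d^{1/4}$, $2\le D\le d^{1/4}$ and $b\ge r^{1/4}$. Define

$$g_D=\lceil\sqrt d\,\rceil,\qquad g_i=\lceil(1+2/m)g_{i+1}\rceil\quad(2\le i<D),\qquad g_1=d-(g_2+\cdots+g_D).$$

For $2\le i<D$ we have $g_i\le(1+3/m)g_{i+1}$. So $g_2+\cdots+g_D\le2D\sqrt d\;d^{1/5}\le d/4$, and $g_i\ge(1+2/m)g_{i+1}$ holds for $i=1$ as well.

Take a rooted tree of depth $D$ in which every inner node has $bA$ children, $A$ of them labelled with each of the digits $0,\ldots,b-1$. The root carries the empty set. A node at depth $i$ carries the set of its parent together with $g_i$ further constraints, chosen uniformly at random and independently for each node.

The bases are the sets at the leaves. The value of a basis is the number whose digits in base $b$ are the labels on its path from the root. The number of leaves is

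$$(bA)^D\le r^{3mD}\le N^{1/5}.$$

Two given leaves carry the same set with probability at most $1/\binom{n-d+g_D}{g_D}\le d^{-\sqrt d}$. So with probability $1-o(1)$ all these sets are distinct.

Let $B_0$ have value $0$. Let `improve`$(B,G)$ return a basis in $G$ of value $w(B)+1$, if there is one. Only bases of value $b^D-1$ are final in $H$, and reaching one takes $b^D-1$ steps. This is the required length, because $D\ln b=\Omega(m\ln d\,\ln r)$.

**Locality.** It remains to show that the system is $r$-local with probability $1-o(1)$. Fix $G\subseteq H$, and let $y=n-|G|$. Call a node *present* if its set lies in $G$. A node at depth $i$ with a present parent is present with probability

$$q_i=\prod_t\Bigl(1-\frac y{n-t}\Bigr),$$

where $t$ runs over the $g_i$ consecutive integers starting at $g_1+\cdots+g_{i-1}$. (We put $q_i=0$ if $|G|<g_1+\cdots+g_i$.) Call depth $i$ *rich* if $Aq_i\ge3n$, and *poor* if $Aq_i\le1/(22b)$.

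We claim that if depth $i+1$ is not rich, then depth $i$ is poor. If $y\ge n/2$, all depths are poor, because $q_i\le2^{-\sqrt d}$ and $22bA\le r^{3m}\le e^{\sqrt d/5}$. If $y=0$, all depths are rich. For $0<y<n/2$, the numbers $-\ln(1-y/(n-t))$, $0\le t<d$, differ by a factor of at most $1+4/d$. This holds because $-\ln(1-x)$ is at least $x$ and has derivative at most $3$ on $[0,2/3]$. Consequently

$$\ln\frac1{q_i}\ge\frac{1+2/m}{1+4/d}\,\ln\frac1{q_{i+1}}\ge\Bigl(1+\frac1m\Bigr)\ln\frac1{q_{i+1}} .$$

If depth $i+1$ is not rich, then $q_{i+1}<3n/A\le r^{-m}$. Hence $q_i\le q_{i+1}/r$, and $Aq_i<3n/r\le1/(22b)$. This proves the claim.

Let $h$ be the largest depth that is not rich, or $0$ if there is none. The depths $1,\ldots,h-1$ are poor and the depths beyond $h$ are rich. We exclude two events.

The first is that more than $n$ nodes of depth less than $h$ are present. Reveal the children of present nodes one at a time, down to depth $h-1$. The event requires $n$ successes among the first $nbA$ trials, each of conditional probability at most $1/(22bA)$. Its probability is at most

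$$\binom{nbA}n(22bA)^{-n}\le(e/22)^n\le8^{-n}.$$

The second is that some present inner node of depth at least $h$ has, for some digit, no present child with that digit. For one node and one digit, this has probability at most $e^{-3n}$. There are at most $N\le e^n$ such pairs, so the event has probability at most $e^{-2n}$.

With probability $1-o(1)$, neither event occurs for any of the $2^n$ sets $G$. Then the values of the present leaves below a present node of depth $h$ form a full interval, determined by the digits leading to that node. There are at most $nb\le r$ such digit strings. So the values of the bases in $G$ form a union of at most $r$ intervals, and only their right endpoints can belong to $W(G)$. This proves Theorem 12. □

## 7 Discussion

We have seen that the subexponential bound for basis-regular LP-type problems can be expressed by the number of bases that actually occur. Theorem 12 shows that no argument can improve our exponent by more than a constant factor if it uses only improvement steps and keeps the same dependence on $r$. It says nothing about $r=1$, and we do not claim that (1.1) is optimal for LP-type problems. For these, the lower bound of [BDM] on cubes, where $N\le2^d$, rules out a number of primitive operations polynomial in $n$ and $\ln N$. Between the paths of length $d^{O(\ln K)}$ that exist and the $d^{O(\sqrt K)}$ steps we need to reach the optimum, a large gap remains.

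Two smaller questions arise from the proofs. We do not know whether the extra factor $\sqrt{\ln d}$ in the exponent of Theorem 8 is necessary; if it is, basis regularity matters in a way that cannot be seen in terms of $n$ and $d$. Also, our algorithm stores many bases and returns to earlier ones, whereas that of [MSW] follows a single monotone path in polynomial space. It would be good to have such a pivot rule that satisfies (1.1).
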